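\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\Int}{\operatorname{Int}}
\newcommand{\so}{\mathfrak{so}(n)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\us}{\underline{s}}

\begin{document}

\title{A Short Proof of the Interpolation Theorem\\ for Filtering on Stiefel Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the sampling problem for filters whose observations lie on a Stiefel manifold. A theorem of Boulanger, Said, Le Bihan and Manton states that Riemann sums built from a $\mathcal{C}^2$ interpolation function, exact to second order along geodesics, converge in mean square to an integral against the anti-development. A short proof is given, for every Stiefel manifold and under the same conditions on the interpolation function. The initial angular velocity, whose law the original statement leaves open, is taken to have a finite fourth moment; without this the statement can fail. The sum and its limit are written as It\^o integrals of the same continuous kernel, evaluated near the diagonal and on the diagonal, and dominated convergence finishes the proof. The mean square error is also shown to be at most linear in the sampling period for $\mathcal{C}^3$ interpolation functions and a finite sixth moment. An example shows that $\mathcal{C}^2$ regularity does not give this rate.
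\end{abstract}

\section{Introduction}

When only some axes of a rotating body are measured, the measurement is a process $P_t$ on a Stiefel manifold. Boulanger, Said, Le Bihan and Manton \cite{BSLM} estimate the angular velocity $x_t$ from the anti-development $z_t$ of this process, through a likelihood which contains an integral of the form $\int\langle x_s,dz_s\rangle$. A sensor delivers only samples of $P_t$, so each increment of $z_t$ has to be replaced by a function of two consecutive samples. Theorem~1 of \cite{BSLM} gives four conditions on this \emph{interpolation function} under which the resulting sums converge in mean square.

Such approximations go back to Darling \cite{Darling} for geodesic increments; see also \cite{Emery}. Picard \cite{Picard} treats general tangent-valued increments, called connection rules, which are reviewed in \cite{Okazaki}. That theory gives convergence in probability to the It\^o integral defined by a connection. To use it here, one must still handle increments with values in $\so$, identify the limit, and pass to mean square convergence. Said and Manton study filtering by anti-development on general manifolds in \cite{SM13}, and the convergence of a particle filter in \cite{SM16}. We have not had access to the text of \cite{SM16} and make no comparison with its proof.

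The argument in \cite{BSLM} applies It\^o's formula on each sampling interval and keeps the leading term. It then passes to a horizontal lift and adds up the local errors, using a bound on the increments of $x_t$. Completing it requires estimates of the discarded remainders and of the cross terms between intervals, which need not vanish because $z_t$ has a drift.

We keep the first step of \cite{BSLM} and remove the need for the others. The idea is to regard $(P_t,z_t)$ as the solution of one equation. The interpolation function and the anti-development are then two functions of the same process, and two explicit curves show that their It\^o coefficients agree on the diagonal. After that, continuity is enough. The proof has no remainder terms, cross terms, increment bounds or horizontal lift, and it uses only Euclidean stochastic calculus. Two of its devices are classical: writing a Riemann sum as a stochastic integral in order to use dominated convergence \cite[Ch.~IV]{RY}, and computing a Casimir operator in a convenient orthonormal basis.

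Section \ref{sec_geom} collects the geometry that is needed, and Section \ref{sec_model} recalls the model. Section \ref{sec_int} states and proves the theorem. Section \ref{sec_rate}, on which the proof does not depend, examines the rate of convergence and the moment assumption.

\section{Geometry of the observation space}
\label{sec_geom}

For $1\le k\le n$, the Stiefel manifold is the compact set $V_{n,k}=\{P\in\mathbb{R}^{n\times k}:P^TP=I_k\}$. The space $\so$ of skew-symmetric matrices carries the scalar product $\langle\sigma,\tau\rangle=\frac12\operatorname{tr}(\sigma^T\tau)$, and the tangent vectors at $P$ are the matrices $\sigma P$ with $\sigma\in\so$. The vertical and horizontal subspaces of $\so$ at $P$ are
\[
\mathcal{V}_P=\{\sigma\in\so:\sigma P=0\},\qquad \mathcal{H}_P=\mathcal{V}_P^{\perp}.
\]
For a tangent vector $v$ at $P$, let $\omega(v,P)$ be the unique $\sigma\in\mathcal{H}_P$ with $\sigma P=v$. This is the matrix written $v^{\mathcal H}R^T$ in \cite{BSLM}. Indeed, if the projection $\Pi:SO(n)\to V_{n,k}$ used there sends $R$ to $P$, then $\sigma\mapsto\sigma R$ is an isometry onto $T_RSO(n)$ and $d\Pi_R(\sigma R)=\sigma P$.

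Put $N_P=I_n-PP^T$. The map $\sigma\mapsto N_P\sigma N_P$ is self-adjoint and idempotent, with range $\mathcal{V}_P$. Hence
\begin{equation}
\omega(\sigma P,P)=\sigma-N_P\sigma N_P .
\label{eq_omega}
\end{equation}
Replacing $P$ by $e^{u\sigma}P$ conjugates $N_P\sigma N_P$ by $e^{u\sigma}$, so that
\begin{equation}
\sigma\in\mathcal{H}_P\quad\Longrightarrow\quad\sigma\in\mathcal{H}_{e^{u\sigma}P}\quad\text{for all }u\in\mathbb{R}.
\label{eq_stay}
\end{equation}
The curves $e^{u\sigma}P$ with $\sigma\in\mathcal{H}_P$ are the geodesics of the quotient metric \cite{Edelman}. Accordingly, as in \cite{BSLM}, $\nabla f(P)[v]$ and $\nabla^2f(P)[v]$ denote the first and second derivatives at $u=0$ of $f(e^{u\sigma}P)$, where $\sigma=\omega(v,P)$.

\section{The filtering model}
\label{sec_model}

\subsection{Signal, observation and anti-development}

Let $b_t$ and $w_t$ be independent isotropic Brownian motions in $\so$, relative to a filtration $(\mathcal{F}_t)$, with variances $\sigma_b^2,\sigma_w^2\ge0$. Let $F$ be a linear map of $\so$. The model of \cite{BSLM} is
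\begin{equation}
dx_t=Fx_t\,dt+db_t,\qquad dP_t=(x_t\,dt+\circ\, dw_t)P_t,\qquad dz_t=\omega(\circ\, dP_t,P_t),
\label{eq_model}
\end{equation}
with $\mathcal{F}_0$-measurable initial values, where $\circ$ marks Stratonovich differentials.

We assume $\E\|x_0\|^4<\infty$, which covers deterministic and Gaussian initial values. Section \ref{sec_circle} shows that this cannot be omitted. For a fixed horizon $T$, Gronwall's inequality gives
\begin{equation}
x^*:=\sup_{s\le T}\|x_s\|\le e^{\|F\|T}\Big(\|x_0\|+\sup_{s\le T}\|b_s\|\Big)\in L^4 .
\label{eq_moment}
\end{equation}

\subsection{The joint process}

For $\sigma\in\so$, define a vector field on $V_{n,k}\times\so$ by
\[
X_\sigma(Q,\zeta)=\big(\sigma Q,\ \omega(\sigma Q,Q)\big).
\]
It is linear in $\sigma$, and smooth by (\ref{eq_omega}). Fix an orthonormal basis $E_1,\dots,E_m$ of $\so$. Viewing vector fields as differential operators, set
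\begin{align*}
D_a&=X_{E_a}, & Y^a_s&=\int_0^s\langle x_r,E_a\rangle\,dr+\langle w_s,E_a\rangle\qquad(1\le a\le m),\\
D_0&=\sum_{a=1}^mX_{E_a}^2, & Y^0_s&=\tfrac12\sigma_w^2\,s .
\end{align*}
The operator $D_0$ is the trace of the bilinear map $(\sigma,\tau)\mapsto X_\sigma X_\tau$, so it is the same for every orthonormal basis.

The last two equations in (\ref{eq_model}) read $d(P,z)=\sum_{a\ge1}X_{E_a}(P,z)\circ dY^a$. For a $\mathcal{C}^2$ function $g$, It\^o's formula \cite[Ch.~IV]{RY} in the ambient space of matrices is therefore
\begin{equation}
dg(P_s,z_s)=\sum_{a=0}^m(D_ag)(P_s,z_s)\,dY^a_s .
\label{eq_ito}
\end{equation}
As usual, when the formula is used for $s\ge r$, the function $g$ may depend on an $\mathcal{F}_r$-measurable parameter, which is constant conditionally on $\mathcal{F}_r$.

\section{The interpolation theorem}
\label{sec_int}

Fix $t>0$, a sampling period $\delta\in(0,1]$ and a function $\Int:V_{n,k}\times V_{n,k}\to\so$. The Riemann sum and the It\^o integral to be compared are
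\[
\tilde{\mathcal S}_\delta=\sum_{j=0}^{\lfloor t/\delta\rfloor}\big\langle x_{j\delta},\Int(P_{j\delta},P_{(j+1)\delta})\big\rangle,
\qquad
\mathcal S_t=\int_0^t\langle x_s,dz_s\rangle .
\]
When $t/\delta$ is an integer, this is the sum of \cite[Theorem~1]{BSLM}, including its last term.

\begin{theorem}
\label{thm}
In the model (\ref{eq_model}) with $\E\|x_0\|^4<\infty$, suppose that for all $P\in V_{n,k}$ and $v\in T_PV_{n,k}$:
\begin{enumerate}
\item $\Int(P,P)=0$;
\item $\Int$ is of class $\mathcal{C}^2$ (it suffices that $\Int$ and its first two derivatives in the second variable be jointly continuous);
\item $\nabla\Int(P,P)[v]=\omega(v,P)$;
\item $\nabla^2\Int(P,P)[v]=0$.
\end{enumerate}
Here $\nabla$ acts on the second variable. Then $\E|\tilde{\mathcal S}_\delta-\mathcal S_t|^2\to0$ as $\delta\to0$.
\end{theorem}

\begin{IEEEproof}
For $0\le a\le m$, let $K_a(P,Q)$ be the result of applying $D_a$ to the function $(Q,\zeta)\mapsto\Int(P,Q)$. By condition 2), the kernels $K_a$ are continuous on $V_{n,k}\times V_{n,k}$, hence bounded.

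\emph{The kernels on the diagonal.} Fix a point $(P,\zeta_0)$ and put $g(Q,\zeta)=\Int(P,Q)-\zeta$. Consider the integral curve of $X_\sigma$ starting at this point. If $\sigma\in\mathcal{V}_P$, the curve is constant. If $\sigma\in\mathcal{H}_P$, it is $(e^{u\sigma}P,\ \zeta_0+u\sigma)$ by (\ref{eq_stay}). Along the latter curve $g$ equals
\[
\Int(P,e^{u\sigma}P)-u\sigma-\zeta_0 ,
\]
whose first two derivatives vanish at $u=0$ by conditions 3) and 4). In both cases $X_\sigma g=X_\sigma^2g=0$ at $(P,\zeta_0)$. Linearity in $\sigma$ gives $D_ag=0$ there for $a\ge1$. Computing $D_0$ in an orthonormal basis adapted to $\mathcal{V}_P\oplus\mathcal{H}_P$ gives $D_0g=0$ there as well. Thus
\begin{equation}
(D_a\zeta)(P,\zeta_0)=K_a(P,P),\qquad 0\le a\le m .
\label{eq_diag}
\end{equation}

\emph{The error as an integral.} Apply (\ref{eq_ito}) to the functions $\Int(P_{j\delta},\cdot)$ and $\zeta$. By condition 1) and (\ref{eq_diag}),
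\[
\Int(P_{j\delta},P_{(j+1)\delta})=\sum_{a=0}^m\int_{j\delta}^{(j+1)\delta}K_a(P_{j\delta},P_s)\,dY^a_s,
\qquad
dz_s=\sum_{a=0}^mK_a(P_s,P_s)\,dY^a_s .
\]
With $\us=\lfloor s/\delta\rfloor\delta$ and $T=t+1$, it follows that $\tilde{\mathcal S}_\delta-\mathcal S_t=\sum_{a=0}^m\int_0^T\varepsilon^a_s\,dY^a_s$, where
\[
\varepsilon^a_s=\mathbf{1}_{\{\us\le t\}}\big\langle x_{\us},K_a(P_{\us},P_s)\big\rangle-\mathbf{1}_{\{s\le t\}}\big\langle x_s,K_a(P_s,P_s)\big\rangle .
\]

\emph{Passage to the limit.} The It\^o isometry for the $dw$ integrals and the Cauchy--Schwarz inequality for the $ds$ integrals give
\begin{equation}
\E|\tilde{\mathcal S}_\delta-\mathcal S_t|^2\le C\sum_{a=0}^m\E\int_0^T|\varepsilon^a_s|^2\big(1+\|x_s\|^2\big)\,ds ,
\label{eq_bound}
\end{equation}
with $C$ independent of $\delta$. As $\delta\to0$, $\us$ tends to $s$ from below. The paths and the kernels are continuous, so almost surely $\varepsilon^a_s\to0$ for every $s$. The integrand in (\ref{eq_bound}) is at most a constant times $(1+x^*)^4$, which is integrable by (\ref{eq_moment}). Dominated convergence completes the proof.
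\end{IEEEproof}

The same proof allows the first factor of the scalar products in $\tilde{\mathcal S}_\delta$ and $\mathcal S_t$ to be any continuous adapted process whose supremum on $[0,T]$ is in $L^4$. This includes the independent copy of $x_t$ that appears in the likelihood of \cite{BSLM}.

Moreover, $\zeta$ is affine along the two kinds of integral curves, so $D_0\zeta=0$, and condition 4) serves only to give $K_0(P,P)=0$. This equality also holds if $\nabla^2$ in condition 4) is read as the Hessian for the metric induced by $\mathbb{R}^{n\times k}$. Indeed, the accelerations of the curves $e^{uE_a}P$ at $u=0$ add up to $\sum_aE_a^2P=-(n-1)P$, which is normal to $V_{n,k}$. The theorem is therefore valid under either reading.

\section{Rate of convergence}
\label{sec_rate}

Theorem~1 of \cite{BSLM} states no rate, but its proof ends by asserting a mean square error $O(\delta)$. Inequality (\ref{eq_bound}) gives this rate under more regularity, and an example shows that conditions 1)--4) alone do not.

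\subsection{Smoother interpolation functions}

\begin{proposition}
\label{prop_rate}
In Theorem \ref{thm}, assume in addition that $\Int$ is $\mathcal{C}^3$ on $V_{n,k}\times V_{n,k}$ and that $\E\|x_0\|^6<\infty$. Then $\E|\tilde{\mathcal S}_\delta-\mathcal S_t|^2=O(\delta)$.
\end{proposition}

\begin{IEEEproof}
The kernels are now Lipschitz, and $x^*\in L^6$ by the bound in (\ref{eq_moment}). Put $\rho_s=\|x_s-x_{\us}\|+\|P_s-P_{\us}\|$. The equation for $x$, formula (\ref{eq_ito}) with $g(Q,\zeta)=Q$, and the Burkholder--Davis--Gundy inequality give $\E\rho_s^6=O(\delta^3)$, uniformly in $s\le t$. For such $s$, the integrand in (\ref{eq_bound}) is at most a constant times $(1+x^*)^4\rho_s^2$. Its expectation is $O(\delta)$ by H\"older's inequality with exponents $3/2$ and $3$. For $s>t$, the integrand has bounded expectation and vanishes unless $s<t+\delta$.
\end{IEEEproof}

\subsection{Special case of the circle}
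\label{sec_circle}

Take $n=2$, $k=1$, $F=0$, $\sigma_b=0$ and $\sigma_w=1$, so that the angular velocity is constant. The unit vector $J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ spans $\mathfrak{so}(2)$ and is horizontal at every point. Hence $dz_s=x_0\,ds+dw_s$.

\begin{proposition}
In this setting:
\begin{itemize}
\item[(a)] If $\E\|x_0\|^4=\infty$, then $\E|\tilde{\mathcal S}_\delta-\mathcal S_t|^2=\infty$ for every $\delta$ and every continuous $\Int$.
\item[(b)] If $x_0=J$, there are a function $\Int$ satisfying conditions 1)--4) and a constant $c>0$ such that $\E|\tilde{\mathcal S}_\delta-\mathcal S_t|^2\ge c\sqrt\delta$ for all small $\delta$.
\end{itemize}
\end{proposition}

\begin{IEEEproof}
(a) Here $\mathcal S_t=t\|x_0\|^2+\langle x_0,w_t\rangle$, while $|\tilde{\mathcal S}_\delta|\le C_\delta\|x_0\|$ for a constant $C_\delta$. By Jensen's inequality, the mean square error conditional on $\mathcal{F}_0$ is at least $(t\|x_0\|^2-C_\delta\|x_0\|)_+^2$, which is not integrable.

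(b) The smooth function $\Int_0(P,Q)=QP^T-PQ^T$ satisfies $\Int_0(P,e^{uJ}P)=(\sin u)J$, and hence conditions 1)--4). So does
\[
\Int(P,Q)=\Int_0(P,Q)+\|Q-P\|^{5/2}J ,
\]
because $v\mapsto\|v\|^{5/2}$ is $\mathcal{C}^2$ on $\mathbb{R}^2$ and vanishes at the origin together with its first two derivatives. By Proposition \ref{prop_rate}, the error for $\Int_0$ has expectation $O(\delta^{1/2})$.

Each distance $\|P_{(j+1)\delta}-P_{j\delta}\|$ has the law of $2|\sin((\delta+\sqrt\delta\,G)/2)|$, with $G$ standard normal. By Fatou's lemma, its moment of order $5/2$ is at least $c_1\delta^{5/4}$ for some $c_1>0$ and all small $\delta$. The sum has at least $t/\delta$ terms, so the error for $\Int$ has expectation at least $c_1t\,\delta^{1/4}-O(\delta^{1/2})$. Jensen's inequality gives the claim.
\end{IEEEproof}

\section{Conclusion}

The interpolation theorem of \cite{BSLM} follows from the identity (\ref{eq_diag}): on the diagonal, an interpolation function satisfying the four conditions has the same It\^o coefficients as the anti-development. When $x_0$ has a finite fourth moment, continuity of these coefficients gives mean square convergence. The linear rate comes from the same inequality for $\mathcal{C}^3$ interpolation functions and a finite sixth moment, and it can fail for $\mathcal{C}^2$ functions.

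\end{document}
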